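\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Conf}{Conf}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Stable Lifts of Coverings: A Sharp Width--Stability Law\\
for Extension-Projection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far apart can a network with $k$ hidden coordinates keep the sheets of a covering? The answer can be read from a single fiber. An extension-projection network represents a $d$-sheeted covering $g\colon\cM_1\to\cM_2$ of a closed $n$-manifold by an embedding $(g,u)$ into $\cM_2\times\R^k$, followed by a coordinate projection. Its inversion is governed by the ratio of the Lipschitz constant of $u$ to the gap between the sheets. For $k>n$ we prove that such an embedding, given over any closed subset of $\cM_2$, extends over all of $\cM_2$ with a bounded loss in this ratio. The bound does not depend on the subset, the covering, its degree, or $k$. It follows that the best ratio for each covering is comparable to the $k$-dimensional bandwidth of its Schreier graph. In particular it is $O(d^{1/k})$, and this order is attained. The condition $k>n$ cannot be weakened. As applications we find codes of optimal order for multivalued inversion, and we show that a manifold with residually finite fundamental group has uniformly stable lifts of one fixed width exactly when that group is virtually nilpotent. We also obtain a Lipschitz extension theorem for configurations of hard spheres whose constant is independent of the number of spheres.
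\end{abstract}

\section{Introduction}

A covering map can be inverted near every point but has no global inverse. A network that is to recover all preimages of a point must therefore carry hidden coordinates that tell the sheets apart. Puthawala, Lassas, Dokmani\'c, Pankka and de Hoop \cite{PLDPH} built an architecture on this observation. They factor a local diffeomorphism between closed $n$-manifolds as an embedding followed by a projection that forgets $2n+1$ coordinates, and they approximate the embedding by an injective network.

The number $2n+1$ does not depend on the number $d$ of sheets. As $d$ grows, more sheets have to share the same hidden space, and they may be forced either to come close together or to become steep. Both effects make inversion less stable. The stability constants in \cite{PLDPH} are allowed to depend on the covering, so this cost does not appear there. We ask what the cost is. \emph{Given a covering and a number $k$ of hidden coordinates, how stable is the most stable lift?} For $k>n$, the range in which lifts always exist, we answer this for every covering, up to a factor that depends only on the base manifold.

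\subsection{Network Description}

An extension-projection network is a composition $T\circ p\circ E$ of an injective network $E$, a coordinate projection $p$ and a bijective network $T$. To represent a covering $g\colon\cM_1\to\cM_2$, the part $E$ approximates a smooth embedding
\begin{equation}\label{eq:lift}
h=(g,u)\colon\cM_1\to\cM_2\times\R^k ,
\end{equation}
and $p$ deletes the last $k$ coordinates. We call $h$, or just $u$, a \emph{lift} of \emph{width} $k$. In \cite[Theorems 2 and 3]{PLDPH} the values of $u$ over a finite set $Y\subset\cM_2$ are prescribed to be the \emph{codes} $(j,0,\dots,0)$, $1\le j\le d$. The preimages of $y\in Y$ are then found by appending each code to $y$ and inverting $E$. We study the lifts themselves, so our lower bounds hold whichever layers are used to express $u$. We do not estimate numbers of parameters.

\subsection{Comparison to Prior Work}

\subsubsection{Embedding Coverings in Bundles}

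The existence of lifts is a classical subject. Hansen \cite{Hansen} showed that width $n+1$ is always enough. By the Borsuk--Ulam theorem, $S^n\to\R P^n$ has no lift of width $n$. See Kolay \cite{Kolay} and Melikhov \cite{Melikhov} for smaller widths and for maps with singularities. These results concern existence and do not estimate the gap between the sheets.

\subsubsection{Thick Embeddings}

The closest quantitative work starts with Kolmogorov and Barzdin \cite{KB}. Gromov and Guth \cite{GG} proved that an $n$-complex of bounded degree with $N$ vertices embeds with thickness one in a ball of radius $N^{1/k}$, times a power of $\log N$, in $\R^{n+k}$ for $k>n$. Portnoy \cite{Portnoy} sharpened this by means of sparse maps, for which each unit ball meets a bounded number of simplices. The exponent in our worst-case bound is the same. We also take from \cite{GG} the plan of first bounding the congestion and then perturbing at unit scale.

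Those theorems bound the radius in terms of the size of the complex, with constants that depend on the ambient dimension. In our problem the component $g$ of the embedding is prescribed, and so is $u$ over an arbitrary closed set. Our estimate is sharp for each covering separately, and its constant is uniform in $k$.

\subsubsection{Motion Planning and Lipschitz Extension}

A lift of the trivial covering of an interval is a collision-free motion of $d$ labeled points. Demaine, Fekete, Keldenich, Meijer and Scheffer \cite{DFKMS} showed that well-separated unit disks in the plane can be moved to well-separated targets, at unit speed, in time proportional to the largest displacement. Apart from the values of the constants, this is the case $n=1$, $k=2$ of our extension theorem, with two prescribed fibers. Our splitting of a position into a coarse and a fine part resembles their use of tiles.

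Lang and Schlichenmaier \cite{LS} extend Lipschitz maps into targets in which spheres of low dimension can be filled with a linear bound. To our knowledge such a bound, uniform in the number of particles, was not available for families of hard-sphere configurations with more than one parameter.

\subsection{Our Contribution}

The main result is Theorem \ref{thm:ext}, a Lipschitz extension theorem that keeps the sheets of a covering apart. The separation condition is not convex. The usual extension by averaging can send all $d$ sheets through one point, and a random construction has to control $d^2$ pairs of sheets. The new step is to interpolate the fine part of $u$ by coordinatewise maxima. At each point, each coordinate then copies its value from one of boundedly many anchors. Discrepancy theory lets us distribute the anchor values evenly for all of these combinations at once.

Applied to one fiber, the theorem identifies the best possible stability with an invariant of a finite graph (Theorem \ref{thm:band}) and gives the law $d^{1/k}$ (Corollary \ref{cor:worst}). Section \ref{sec:app} draws consequences for codes, for the choice of width, and for hard spheres. All proofs are in Appendix \ref{app:proofs}.

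\section{Theoretical development}

Throughout, $\cM_2$ is a connected Riemannian manifold of dimension $n\ge1$, and $g\colon\cM_1\to\cM_2$ is a smooth covering with $d$ sheets, $2\le d<\infty$. We give $\cM_1$ the pulled-back metric and write $\dist$ for geodesic distance, which is infinite between different components. The Euclidean norm is $|\cdot|$. Appendix \ref{app:terms} collects the remaining terminology.

\subsection{The condition number of a lift}

\begin{definition}[Condition Number]
For $Y\subset\cM_2$ and $u\colon g^{-1}(Y)\to\R^k$, let $\Lip(u)$ be the Lipschitz constant of $u$ with respect to $\dist$, and let
\[
\sep(u)=\inf\{|u(x)-u(x')| : x\ne x',\ g(x)=g(x')\in Y\}.
\]
When $\cM_2$ is closed, the \emph{condition number} of a lift $u$ is $\kappa(u)=\Lip(u)/\sep(u)$. We write $\kappa_k(g)$ for the infimum of $\kappa(u)$ over all lifts of width $k$.
\end{definition}

Multiplying $u$ by a constant does not change $\kappa(u)$. Once the forward map is normalized, $1/\kappa(u)$ is the level of noise that inversion can tolerate.

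\begin{lemma}[Noise Tolerance]\label{lem:noise}
Let $\cM_2$ be closed and let $h=(g,u)$ be a lift with $\Lip(u)=1$. For all $x,x'\in\cM_1$,
\[
\min\Big\{\dist(x,x'),\ \frac1{\sqrt2\,\kappa(u)}\Big\}\le\dist(h(x),h(x'))\le\sqrt2\,\dist(x,x').
\]
Moreover, two distinct points of some fiber have images at distance $1/\kappa(u)$.
\end{lemma}

Appendix \ref{app:noise} contains the proof.

\subsection{Extending stable lifts}

\begin{theorem}[Extension of Stable Lifts]\label{thm:ext}
Let $\cM_2$ be a closed manifold or $\R^n$. There is a constant $C$, depending only on $\cM_2$, with the following property. Let $g\colon\cM_1\to\cM_2$ be a finite covering, connected or not. Let $k>n$, let $L,s>0$, and let $Y\subset\cM_2$ be closed and nonempty. Then every map $u_0\colon g^{-1}(Y)\to\R^k$ with
\[
\Lip(u_0)\le L,\qquad \sep(u_0)\ge s
\]
has an extension $u\colon\cM_1\to\R^k$ with
\[
\Lip(u)\le CL,\qquad \sep(u)\ge s/C .
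\]
If $\cM_2$ is closed and $Y$ is finite, then $u$ can be taken smooth.
\end{theorem}

We prove this in Appendix \ref{app:ext}. The statement is false for $k\le n$, as the covering $S^n\to\R P^n$ with a one-point set $Y$ shows. It remains false if we assume that a separated extension exists.

\begin{example}[A Thin Neck]
Let $k=n\ge2$ and $0<\epsilon<1$. The map $v(y)=(|y_1|-2,y_2,\dots,y_n)$ is $1$-Lipschitz on $\R^n$. Its zeros are $\pm2e_1$, and they have opposite local degrees. Let $U$ be the union of the open unit balls about the zeros and the open $\epsilon$-neighborhood of the segment joining them. Over $Y=\R^n\setminus U$ take two trivial sheets, with $u_0=v$ on one and $u_0=0$ on the other. Then $\Lip(u_0)\le1\le\sep(u_0)$.

Since $U$ is connected and the total degree is zero, Hopf's theorem gives an extension of $v|_Y$ without zeros. Suppose such an extension $\tilde v$ is $L$-Lipschitz. On the boundary of $U^+=U\cap\{y_1>0\}$ it equals $v$, except on the disk $\{y_1=0,\ |y|<\epsilon\}$. There $|\tilde v-v|\le(L+1)\epsilon$ and $|v|\ge2$. If $(L+1)\epsilon<2$, then $\tilde v$ has degree one on $U^+$ and must vanish. Hence $L\ge2/\epsilon-1$. A product with $\R^{n-k}$ gives the same failure whenever $2\le k\le n$.
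\end{example}

\subsection{Coverings and bandwidth}

From here through Section \ref{sec:width}, $\cM_2$ is closed and $\cM_1$ is connected. Fix $y_0\in\cM_2$ and piecewise smooth loops $\gamma_1,\dots,\gamma_q$ that generate $\pi_1(\cM_2,y_0)$. The \emph{Schreier graph} $\Gamma_g$ has vertex set $g^{-1}(y_0)$. For each vertex $x$ and each $i$, it has an edge from $x$ to the endpoint $x\gamma_i$ of the lift of $\gamma_i$ that starts at $x$. Its \emph{$k$-dimensional bandwidth} is
\[
b_k(\Gamma_g)=\inf_{\beta}\ \frac{\max_{x,i}|\beta(x)-\beta(x\gamma_i)|}{\min_{x\ne x'}|\beta(x)-\beta(x')|},
\]
where $\beta$ ranges over the injections $g^{-1}(y_0)\to\R^k$. This number depends only on $q$ permutations of $d$ points, and it places no restriction on how the edges cross.

\begin{theorem}[One Fiber Determines the Condition Number]\label{thm:band}
There is a constant $C$, depending only on $\cM_2$ and the chosen loops, such that for every connected finite covering $g$ and every $k>n$,
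\[
C^{-1}\,b_k(\Gamma_g)\le\kappa_k(g)\le C\,b_k(\Gamma_g).
\]
\end{theorem}

\begin{corollary}[Width--Stability Law]\label{cor:worst}
There is a constant $C$, depending only on $\cM_2$, such that $\kappa_k(g)\le Cd^{1/k}$ for every connected $d$-sheeted covering $g$ and every $k>n$. If $\pi_1(\cM_2)$ maps onto the free group of rank two, then for every $d\ge2$ there is a connected $d$-sheeted covering $g_d$ such that $\kappa_k(g_d)\ge C^{-1}d^{1/k}$ for all $k>n$.
\end{corollary}

See Appendices \ref{app:band} and \ref{app:worst} for the proofs.

The degree alone does not determine the condition number. Let $\cM_2$ be an orientable surface of genus at least two, and reduce a fixed surjection $\pi_1(\cM_2)\to\Z$ modulo $d$. This gives cyclic coverings like those of \cite[Lemma 3]{PLDPH}. Placing the fiber on a regular $d$-gon shows that $b_2$, and hence $\kappa_3$, stays bounded. The covering $g_d$ has a diffeomorphic total space, but $\kappa_3(g_d)$ has order $d^{1/3}$.

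\section{Applications and Implications}\label{sec:app}

\subsection{Choice of Codes}

Multivalued inversion requires that the values of $u$ over the query points be known in advance. Theorem \ref{thm:ext} allows any choice of these values and bounds its cost.

\begin{corollary}[Prescribed Codes]\label{cor:codes}
There is a constant $C$, depending only on $\cM_2$, for which the following hold whenever $k>n$.
\begin{enumerate}
\item Let $Y\subset\cM_2$ be nonempty and $\tau$-separated, with $0<\tau\le1$. Let $\{z_1,\dots,z_d\}\subset\R^k$ be $1$-separated with diameter $D$. Number each fiber $g^{-1}(y)=\{x_{y,1},\dots,x_{y,d}\}$, $y\in Y$, in any way. Then some lift satisfies $u(x_{y,j})=z_j$ for all $y$ and $j$, and $\kappa(u)\le CD/\tau$. Codes with $D\le2d^{1/k}$ exist.
\item If a lift $u$ of the covering $g_d$ of Corollary \ref{cor:worst} maps one fiber into a line, then $\kappa(u)\ge d/C$.
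\end{enumerate}
\end{corollary}

Appendix \ref{app:codes} contains the proof. For $g_d$, the collinear codes $(j,0,\dots,0)$ thus force a condition number of order at least $d$ at every width. Packing the codes into a ball lowers this, for fixed $Y$, to the optimal order $d^{1/k}$. The inversion procedure stays the same.

\subsection{Choice of Width}\label{sec:width}

By Corollary \ref{cor:worst}, width $\max\{n+1,\lceil\log_2d\rceil\}$ gives every $d$-sheeted covering a bounded condition number, and the coverings $g_d$ need width of order $\log d$ for this. For some manifolds one width serves all coverings.

\begin{corollary}[Uniform Stability at Fixed Width]\label{cor:nil}
Suppose that $\pi_1(\cM_2)$ is residually finite. There is a $k>n$ for which $\kappa_k(g)$ is bounded over all connected finite coverings $g$ of $\cM_2$ if and only if $\pi_1(\cM_2)$ is virtually nilpotent.
\end{corollary}

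The proof, in Appendix \ref{app:nil}, combines Theorem \ref{thm:band} with theorems of Gromov and of Krauthgamer and Lee.

\subsection{Hard Spheres}

Let $\Conf_d^k(s)$ be the set of $(z_1,\dots,z_d)\in(\R^k)^d$ such that $|z_i-z_j|\ge s$ for $i\ne j$, with the metric $\max_i|z_i-z_i'|$. It is the configuration space of $d$ labeled hard spheres of diameter $s$. For the trivial covering of $\R^n$, Theorem \ref{thm:ext} extends Lipschitz maps from closed subsets of $\R^n$ into this space when $k>n$. The spheres shrink, and the Lipschitz constant grows, by a factor that depends only on $n$. This leads to a sharp statement for general parameter spaces.

\begin{corollary}[Lipschitz Extension for Hard Spheres]\label{cor:spheres}
Let $X$ be a metric space of finite Nagata dimension, and let $k\ge2$. The following are equivalent.
\begin{enumerate}
\item The Nagata dimension of $X$ is less than $k$.
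\item There is a $C$ such that, for all $d\ge2$, all $L,s>0$ and all nonempty closed $Y\subset X$, every $L$-Lipschitz map $Y\to\Conf_d^k(s)$ extends to a $CL$-Lipschitz map $X\to\Conf_d^k(s/C)$.
\end{enumerate}
\end{corollary}

We prove this in Appendix \ref{app:spheres}.

\section{Conclusion}

When the width exceeds the dimension, a lift that is stable over part of the base can be continued over the whole base at a bounded cost. The best condition number of a covering is therefore, up to a constant, that of the best placement of one fiber. It is at most of order $d^{1/k}$. We have not tried to optimize the constant. We also leave open the size of $\kappa_k(g)$ for those coverings that happen to have a lift of width $k\le n$.

\appendix

\section{Definition of Terms}\label{app:terms}

A manifold is \emph{closed} if it is compact and has no boundary. We write $B(y,r)$ for an open ball and $\bar B(y,r)$ for a closed one. A family of points is \emph{$s$-separated} if any two of its members are at distance at least $s$. We put $t_+=\max\{t,0\}$.

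Let $w\in\cM_2$ and let $r$ be at most the injectivity radius of $\cM_2$. Then $g^{-1}(B(w,r))$ is the disjoint union of the balls $B(v,r)$, $v\in g^{-1}(w)$, and $g$ maps each of these \emph{sheets} diffeomorphically onto $B(w,r)$. For $x\in B(v,r)$ we write
\[
x_w=v .
\]
Thus $x_w$ is locally constant in $x$, and $\dist(x,x_w)=\dist(g(x),w)$.

A group is \emph{residually finite} if each nontrivial element survives in some finite quotient. It is \emph{virtually nilpotent} if it has a nilpotent subgroup of finite index.

A metric space has \emph{Nagata dimension} at most $n$ if there is a $c$ such that, for every $t>0$, the space has a cover by sets of diameter at most $ct$ in which each set of diameter at most $t$ meets at most $n+1$ members.

\section{Proofs}\label{app:proofs}

\subsection{Helper Lemmas}

To keep constants independent of $k$ we use the norm $\norm z=|z|/\sqrt k$ on $\R^k$. It satisfies $\norm z\le\max_i|z_i|$.

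\begin{lemma}[Counting in Balls]\label{lem:count}
A closed $\norm\cdot$-ball of radius $t$ has Lebesgue measure at most $(5t)^k$. It contains at most $(5t+3)^k$ points of $\Z^k$. In any norm on $\R^k$, an $s$-separated subset of a closed ball of radius $t$ has at most $(2t/s+1)^k$ points.
\end{lemma}

\begin{proof}
The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$, and $\sqrt{2\pi e}<5$. The unit cubes centered at the lattice points lie in the concentric ball of radius $t+1/2$. For the last claim, the open balls of radius $s/2$ about the points are disjoint and lie in a ball of radius $t+s/2$.
\end{proof}

The next lemma is a multicolor form of the Beck--Fiala theorem \cite{BF}; compare \cite{DS}. We include the usual proof because it matters that the error does not depend on the number of colors.

\begin{lemma}[Balanced Colorings]\label{lem:BF}
Suppose that at most $\Delta$ partitions of a finite set $S$ are given, and let $R\ge1$ be an integer. There is a coloring $S\to\{0,\dots,R-1\}$ such that every block $F$ of every partition has at most $|F|/R+2\Delta$ elements of each color.
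\end{lemma}

\begin{proof}
Start with $\lambda_{v,j}=1/R$ for $v\in S$ and $0\le j<R$. We move these variables within $[0,1]$ while keeping $\sum_j\lambda_{v,j}=1$ for each $v$. A variable \emph{floats} if it lies in $(0,1)$. A pair $(F,j)$ is \emph{active} if more than $2\Delta$ of the variables $\lambda_{v,j}$, $v\in F$, float.

Suppose that $N>0$ variables float. Each belongs to at most $\Delta$ pairs, so fewer than $N/2$ pairs are active. An element $v$ with a floating variable has at least two, so there are at most $N/2$ such elements. Hence some nonzero direction in the floating variables preserves all sums $\sum_j\lambda_{v,j}$ and all active sums $\sum_{v\in F}\lambda_{v,j}$. Follow it until another variable reaches $0$ or $1$, and repeat.

The process ends in a coloring. The sum belonging to $(F,j)$ equals $|F|/R$ at the first moment when the pair is inactive, and it changes by at most $2\Delta$ afterwards.
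\end{proof}

We also use the Lov\'asz local lemma \cite[Chapter 5]{AS} in the following form. Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $P$ and shares variables with at most $N$ other events. If $eP(N+1)\le1$, then with positive probability none of the events occurs.

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

\begin{proof}
The upper bound holds because $g$ and $u$ are $1$-Lipschitz. For the lower bound, take a shortest path from $g(x')$ to $g(x)$, lift it starting at $x'$, and let $x''$ be the endpoint. If $x''=x$, then $\dist(x,x')\le\dist(g(x),g(x'))\le\dist(h(x),h(x'))$. Otherwise
\[
1/\kappa(u)\le|u(x)-u(x'')|\le|u(x)-u(x')|+\dist(g(x),g(x'))\le\sqrt2\,\dist(h(x),h(x')).
\]
Finally, the infimum defining $\sep(u)=1/\kappa(u)$ is attained, by compactness.
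\end{proof}

\subsection{Proof of Theorem \ref{thm:ext}}\label{app:ext}

The proof has six steps. In the first two we cover $\cM_2\setminus Y$ by Whitney balls, as in \cite{Whitney}, and give each sheet over each ball a coarse position on a grid whose mesh is comparable to the radius of the ball. In the third we choose balanced integer offsets. In the fourth we interpolate the coarse positions by averages and the offsets by maxima, as in McShane's formula \cite{McShane}. The fifth shows that the resulting map sends at most $C^k$ points of a fiber into any unit ball. In the sixth a random perturbation removes the remaining near-collisions. Each has probability at most $C^k\epsilon^{k-n}$, so the gap $\epsilon$ can be chosen independently of $k$.

\begin{proof}
We use two properties of $\cM_2$. There are an integer $K$ and a number $0<\theta\le1/100$ such that
\begin{itemize}
\item[(G1)] for $0<t\le r$, a $t$-separated subset of a closed ball of radius $r$ has at most $K(r/t)^n$ points;
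\item[(G2)] $10\theta\dist(y,y')$ is at most the injectivity radius of $\cM_2$, for all $y,y'\in\cM_2$.
\end{itemize}
Both hold for closed manifolds and for $\R^n$, and both are unchanged when the metric is rescaled. Below, $C\ge1$ denotes a constant that depends only on $n$, $K$ and $\theta$ and may change from line to line.

We measure distances in $\R^k$ with $\norm\cdot$. After rescaling $u_0$ and the metric of $\cM_2$, we may assume that $L=s=1$ for this norm.

\medskip\noindent\textbf{(1) Whitney balls.}
Let $U=\cM_2\setminus Y$, $\delta(y)=\dist(y,Y)$ and $r_y=\theta\delta(y)$. Choose a maximal set $W\subset U$ such that $\dist(w,w')\ge\min\{r_w,r_{w'}\}$ for distinct $w,w'\in W$. By maximality, the balls $B(w,r_w)$ cover $U$. Put $B_w=B(w,3r_w)\subset U$. Since $y\mapsto r_y$ is $\theta$-Lipschitz,
\begin{equation}\label{eq:compare}
0.97\,r_w\le r_y\le1.03\,r_w\qquad\text{for }y\in B_w .
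\end{equation}
If $B_{w'}$ meets $B_w$, it follows that $0.9r_w\le r_{w'}\le1.1r_w$, that $w'\in B(w,7r_w)$, and that $B_{w'}\subset B(w,10r_w)$. By (G1) there are at most $m=8^nK$ such $w'$, counting $w$ itself.

For $y\in U$ let $W(y)=\{w\in W:y\in B_w\}$. We call the sets $\sigma=W(y)$ \emph{cells}. A cell has at most $m$ elements, and each $w$ belongs to at most $2^m$ cells. A \emph{thread} over a cell $\sigma$ is a tuple $(x_w)_{w\in\sigma}$, where $x\in g^{-1}(U)$ and $W(g(x))=\sigma$.

Fix $w_0\in\sigma$. All the balls $B_w$, $w\in\sigma$, lie in $B(w_0,10r_{w_0})$, which is evenly covered by (G2). A thread therefore consists of the points above $\sigma$ in one sheet over this ball. So there are exactly $d$ threads over $\sigma$, and we have two bijections:
\begin{itemize}
\item for $w\in\sigma$, the map $t\mapsto t_w$ from the threads to $g^{-1}(w)$;
\item for $W(y)=\sigma$, the map $x\mapsto(x_w)_{w\in\sigma}$ from $g^{-1}(y)$ to the threads.
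\end{itemize}

\medskip\noindent\textbf{(2) Coarse positions.}
For each $w\in W$ choose a shortest path from $w$ to $Y$, ending at $w^*$. Lifting it gives a bijection $v\mapsto v^*$ from $g^{-1}(w)$ to $g^{-1}(w^*)$ with $\dist(v,v^*)\le\delta(w)$. For $v\in g^{-1}(w)$ put
\[
a(v)=r_w\big\lfloor u_0(v^*)/r_w\big\rfloor\in r_w\Z^k ,
\]
with the floor taken in each coordinate. Then $\norm{a(v)-u_0(v^*)}\le r_w$.

Let $g(x)=y\in U$ and $w\in W(y)$. For every $x'\in g^{-1}(Y)$,
\begin{equation}\label{eq:a-u0}
\norm{a(x_w)-u_0(x')}\le r_w+\delta(w)+3r_w+\dist(x,x')\le Cr_y+\dist(x,x').
\end{equation}
Some such $x'$ has $\dist(x,x')=\delta(y)=r_y/\theta$. Hence
\begin{equation}\label{eq:a-a}
\norm{a(x_w)-a(x_{w'})}\le Cr_y\qquad\text{for }w,w'\in W(y).
\end{equation}

Let $R_w=\lceil r_w\rceil$. For the points $v\in g^{-1}(w)$ with a given value of $a$, the vectors $u_0(v^*)$ are $1$-separated. They lie in a cube of side $r_w$, and so in a $\norm\cdot$-ball of radius $r_w/2$. By Lemma \ref{lem:count},
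\begin{equation}\label{eq:a-mult}
a\text{ is at most $(2R_w)^k$-to-one on }g^{-1}(w).
\end{equation}

\medskip\noindent\textbf{(3) Balanced offsets.}
We now choose functions $c_1,\dots,c_k$ on $g^{-1}(W)$ with $c_i(v)\in\{0,\dots,R_w-1\}$ for $v\in g^{-1}(w)$. In particular $0\le c_i(v)<r_w$.

A \emph{pattern} is a tuple $\pi=(\sigma;w_1,\dots,w_k)$, where $\sigma$ is a cell and $w_1,\dots,w_k\in\sigma$, with repetitions allowed. For $0\le i\le k$ and a thread $t$ over $\sigma$, put
\[
S_i^\pi(t)=\big((a(t_w))_{w\in\sigma};\ c_1(t_{w_1}),\dots,c_i(t_{w_i})\big).
\]
Let $N_i^\pi$ be the largest number of threads that share a value of $S_i^\pi$. We claim that the $c_i$ can be chosen so that
\begin{equation}\label{eq:balanced}
N_k^\pi\le C^k\qquad\text{for every pattern }\pi .
\end{equation}

Suppose that $c_1,\dots,c_{i-1}$ have been defined on all of $g^{-1}(W)$, and fix $w\in W$. At most $\Delta=2^mm^k$ patterns have $w_i=w$. For each of them, the level sets of $S^\pi_{i-1}$ give a partition of $g^{-1}(w)$ through the bijection $t\mapsto t_w$. Define $c_i$ on $g^{-1}(w)$ by applying Lemma \ref{lem:BF} to these partitions with $R_w$ colors. Doing this for every $w$, we get
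\[
N_i^\pi\le N_{i-1}^\pi/R_{w_i}+2\Delta\qquad\text{for every pattern }\pi .
\]
By \eqref{eq:a-mult}, $N_0^\pi\le(2\min_{w\in\sigma}R_w)^k$. Therefore
\[
N_k^\pi\le\frac{N_0^\pi}{R_{w_1}\cdots R_{w_k}}+2k\Delta\le2^k+2^{m+1}km^k\le C^k ,
\]
which is \eqref{eq:balanced}.

\medskip\noindent\textbf{(4) Interpolation.}
Let $\psi_w(y)=(3r_w-\dist(y,w))_+$. Every $y\in U$ lies in some ball $B(w,r_w)$, so \eqref{eq:compare} gives
\begin{equation}\label{eq:psi}
\max_w\psi_w(y)>1.9\,r_y .
\end{equation}
On $U$ put $\varphi_w=\psi_w/\sum_{w'}\psi_{w'}$. Define $f=u_0$ on $g^{-1}(Y)$. For $g(x)=y\in U$ define
\begin{equation}\label{eq:f}
f(x)=\sum_{w\in W(y)}\varphi_w(y)\,a(x_w)+\mu(x),\qquad
\mu_i(x)=\max_{w\in W(y)}\big(c_i(x_w)+\psi_w(y)\big),
\end{equation}
where $\mu=(\mu_1,\dots,\mu_k)$. Since $0\le\mu_i(x)\le5r_y$, inequality \eqref{eq:a-a} gives
\begin{equation}\label{eq:f-a}
\norm{f(x)-a(x_w)}\le Cr_y\qquad\text{for }w\in W(y).
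\end{equation}

We check that $f$ is $C$-Lipschitz, starting with $\mu$. A term of the maximum with $\psi_w(y)\le r_y/2$ is at most $r_w+r_y/2<1.6r_y$. By \eqref{eq:psi} it is not the largest term. Let $x'$ be close to $x$ and put $y'=g(x')$. Then $W(y)\subset W(y')$, and $x'_w=x_w$ for $w\in W(y)$. Each $w\in W(y')\setminus W(y)$ has $\psi_w(y')\le\dist(y,y')\le r_{y'}/2$, so it can be left out of the maximum at $x'$. Thus
\[
\mu_i(x')=\max_{w\in W(y)}\big(c_i(x_w)+\psi_w(y')\big).
\]
Each $\mu_i$, and therefore $\mu$, is locally $1$-Lipschitz on $g^{-1}(U)$.

The sum in \eqref{eq:f} is locally Lipschitz. At almost every point its differential is
\[
\sum_{w\in W(y)}\big(a(x_w)-a(x_{w_0})\big)\,d(\varphi_w\circ g),
\]
where $w_0$ is any element of $W(y)$. By \eqref{eq:psi} we have $|d\varphi_w|\le(m+1)/r_y$. Together with \eqref{eq:a-a}, this shows that $f$ is locally $C$-Lipschitz on $g^{-1}(U)$.

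If $g(x)=y\in U$ and $x'\in g^{-1}(Y)$, then $r_y\le\dist(x,x')$. So \eqref{eq:a-u0} and \eqref{eq:f-a} give $\norm{f(x)-f(x')}\le C\dist(x,x')$. Now join any two points of one component of $\cM_1$ by a shortest path. If the path avoids $g^{-1}(Y)$, use the local bound along it. Otherwise split it at a point of $g^{-1}(Y)$. We conclude that $f$ is $A$-Lipschitz, where $A\ge1$ depends only on $n$, $K$ and $\theta$.

\medskip\noindent\textbf{(5) Bounded congestion.}
Put $\eta=1/(4A)$ and $\Omega=\{y:\delta(y)\ge\eta\}$. Lifting a shortest path to $Y$ shows that
\begin{equation}\label{eq:near}
\norm{f(x)-f(x')}\ge1-2A\eta=\tfrac12\qquad\text{if }x\ne x'\text{ and }g(x)=g(x')\notin\Omega .
\end{equation}
We claim that, for $y\in\Omega$ and $\zeta\in\R^k$,
\begin{equation}\label{eq:congestion}
\#\{x\in g^{-1}(y):\norm{f(x)-\zeta}\le1\}\le C^k .
\end{equation}
Let $\sigma=W(y)$. To each point $x$ counted in \eqref{eq:congestion} we attach three pieces of data.
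\begin{itemize}
\item The tuple $(a(x_w))_{w\in\sigma}$. Since $r_y\ge\theta\eta$, inequalities \eqref{eq:compare} and \eqref{eq:f-a} place the lattice point $a(x_w)/r_w$ within distance $C$ of $\zeta/r_w$. By Lemma \ref{lem:count} there are at most $C^{km}$ possible tuples.
\item A pattern $\pi=(\sigma;w_1,\dots,w_k)$ such that $w_i$ attains the maximum defining $\mu_i(x)$. There are at most $m^k$ possible patterns.
\item The lattice point
\[
\big(c_i(x_{w_i})\big)_{i=1}^k=f(x)-\sum_{w\in\sigma}\varphi_w(y)a(x_w)-\big(\psi_{w_i}(y)\big)_{i=1}^k .
\]
Once the first two pieces are fixed, it lies in a fixed ball of radius $1$. So it has at most $8^k$ possible values.
\end{itemize}
These data determine $\pi$ and the value of $S_k^\pi$ on the thread of $x$. By \eqref{eq:balanced}, at most $C^k$ points of $g^{-1}(y)$ have the same data. Multiplying the four bounds proves \eqref{eq:congestion}.

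\medskip\noindent\textbf{(6) Perturbation.}
Let $\rho=\theta\eta\le1/(400A)$, and let $Z$ be a maximal $\rho$-separated subset of $\Omega$. For $z\in Z$ we have $\rho\le r_z$, so $B(z,10\rho)$ lies in $U$ and is evenly covered. By (G1), a ball of radius $6\rho$ contains at most $m$ points of $Z$. Let $\xi(v)$, $v\in g^{-1}(Z)$, be independent and uniformly distributed in $[0,1]^k$, and put
\[
u(x)=f(x)+\frac1m\sum_{z\in Z\cap B(g(x),2\rho)}\big(2\rho-\dist(g(x),z)\big)\,\xi(x_z).
\]
For every value of $\xi$, the map $u$ extends $u_0$, is $(A+1)$-Lipschitz, and satisfies $\norm{u-f}\le2\rho\le1/8$. By \eqref{eq:near}, its values on each fiber outside $\Omega$ are $\frac14$-separated.

Let $0<\epsilon\le\rho$. For $z\in Z$, $v\in g^{-1}(z)$ and $y\in\bar B(z,\rho)$, let $v(y)$ be the point above $y$ in the sheet of $v$. For distinct $v,v'\in g^{-1}(z)$ consider the event
\[
\mathsf B(v,v'):\qquad \norm{u(v(y))-u(v'(y))}<\epsilon\quad\text{for some }y\in\bar B(z,\rho).
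\]
The balls $\bar B(z,\rho)$ cover $\Omega$. So if none of these events occurs, the values of $u$ on every fiber are $\epsilon$-separated.

\emph{Dependence.} The event $\mathsf B(v,v')$ is empty unless $\norm{f(v)-f(v')}\le\epsilon+4\rho+2A\rho\le1$. Discard the empty events. By \eqref{eq:congestion}, each $v$ appears in at most $C^k$ of the remaining pairs. The event $\mathsf B(v,v')$ involves only the variables $\xi(v'')$ with $v''$ within $3\rho$ of $v$ or $v'$. If two events share a variable, then a point of one pair is within $6\rho$ of a point of the other. Since $g$ is injective on $B(v,10\rho)$, at most $m$ points of $g^{-1}(Z)$ lie within $6\rho$ of $v$. Hence each event shares variables with at most $N=2mC^k$ others.

\emph{Probability.} Take a maximal $\epsilon$-separated subset of $\bar B(z,\rho)$. By (G1) it has at most $K\epsilon^{-n}$ points. If $\mathsf B(v,v')$ occurs, then the Lipschitz bound gives
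\[
\norm{u(v(y))-u(v'(y))}\le(2A+3)\epsilon
\]
at one of these points $y$. Fix this $y$ and condition on all variables except $\xi(v)$. That variable enters $u(v(y))$ with coefficient at least $\rho/m$, and it does not enter $u(v'(y))$. The last inequality therefore confines $\xi(v)$ to a ball of radius $(2A+3)m\epsilon/\rho\le C\epsilon$. By Lemma \ref{lem:count}, the probability of $\mathsf B(v,v')$ is at most $P=K\epsilon^{-n}(5C\epsilon)^k$.

Since $k\ge n+1$, we have $k-n\ge k/(n+1)$. Thus
\[
eP(N+1)\le C^k\epsilon^{k-n}\le\big(C\epsilon^{1/(n+1)}\big)^k .
\]
With this last constant $C$, take $\epsilon=\min\{\rho,C^{-(n+1)}\}$. It depends only on $n$, $K$ and $\theta$. By the local lemma, any finite set of the events can be avoided. Each event is an open subset of the compact space $\prod_v[0,1]^k$, so all of them can be avoided at once. This gives the required extension.

Finally, let $\cM_2$ be closed and $Y$ finite. Mollifying in almost isometric charts and using a partition of unity, we obtain smooth maps $u_j$ that converge uniformly to $u$ and satisfy $\Lip(u_j)\le2(A+1)$. For each $x\in g^{-1}(Y)$ fix a smooth function $\chi_x$ that equals $1$ at $x$ and vanishes at the other points of $g^{-1}(Y)$. The maps
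\[
u_j+\sum_{x\in g^{-1}(Y)}\chi_x\cdot\big(u(x)-u_j(x)\big)
\]
are smooth and extend $u_0$. For large $j$ they are $3(A+1)$-Lipschitz, and their values on each fiber are $\epsilon/2$-separated.
\end{proof}

\subsection{Proof of Theorem \ref{thm:band}}\label{app:band}

\begin{proof}
Let $\ell$ be the largest length of a loop $\gamma_i$. Every lift $u$ satisfies $|u(x)-u(x\gamma_i)|\le\ell\Lip(u)$. Restricting $u$ to $g^{-1}(y_0)$ gives $b_k(\Gamma_g)\le\ell\,\kappa(u)$.

Conversely, let $\beta\colon g^{-1}(y_0)\to\R^k$ have $1$-separated values, and suppose that it changes by at most $b$ along each edge. A shortest path between distinct $x,x'\in g^{-1}(y_0)$ projects to a noncontractible loop of length $\dist(x,x')$. The lengths of noncontractible loops in $\cM_2$ have a positive lower bound. By the \v Svarc--Milnor lemma, this loop is therefore homotopic to a word of length at most $C\dist(x,x')$ in the $\gamma_i^{\pm1}$, where $C$ does not depend on $g$. The word lifts to a path from $x$ to $x'$ in $\Gamma_g$. Hence $\Lip(\beta)\le Cb$.

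Theorem \ref{thm:ext} with $Y=\{y_0\}$ now gives a smooth $u$ with $\Lip(u)/\sep(u)\le C'b$. The map $(g,u)$ is an injective immersion of a compact manifold, so it is a lift. Take the infimum over $\beta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:worst}}\label{app:worst}

\begin{proof}
A maximal $1$-separated subset of the Euclidean ball of radius $d^{1/k}$ has at least $d$ points, because the unit balls about its points cover that ball. Hence $b_k(\Gamma_g)\le2d^{1/k}$, and Theorem \ref{thm:band} gives the upper bound.

For the lower bound we use expanders, following \cite{KB}. There is a $\lambda>0$ such that, for every $d\ge2$, some two permutations $\alpha_1,\alpha_2$ of $\{1,\dots,d\}$ satisfy
\begin{equation}\label{eq:gap}
\lambda\sum_x|\beta(x)-\bar\beta|^2\le\sum_{i=1}^2\sum_x|\beta(x)-\beta(\alpha_ix)|^2
\end{equation}
for every real function $\beta$ with mean $\bar\beta$. Random permutations have this property for large $d$ \cite{HLW}, and any transitive pair serves for the finitely many other $d$. Summing over coordinates extends \eqref{eq:gap} to maps into $\R^k$.

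Since $\kappa_k$ does not depend on the loops, we may assume that $\gamma_1$ and $\gamma_2$ map to the two free generators. Let $g_d$ be the covering for which these generators act by $\alpha_1$ and $\alpha_2$. It is connected by \eqref{eq:gap}.

Let $k\ge1$. Suppose that $\beta$ has $1$-separated values in $\R^k$ and changes by at most $b$ along each edge. By \eqref{eq:gap}, the mean of $|\beta-\bar\beta|^2$ is at most $t^2$, where $t=b\sqrt{2/\lambda}$. So at least $3d/4$ of the values lie within $2t$ of $\bar\beta$. There are at least two such values, which gives $4t\ge1$. By Lemma \ref{lem:count}, $3d/4\le(4t+1)^k\le(8t)^k$. Therefore
\begin{equation}\label{eq:lower}
b_k(\Gamma_{g_d})\ge\tfrac3{32}\sqrt{\lambda/2}\;d^{1/k}\qquad\text{for all }k\ge1,
\end{equation}
and Theorem \ref{thm:band} applies.
\end{proof}

\subsection{Proof of Corollary \ref{cor:codes}}\label{app:codes}

\begin{proof}
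Points in different fibers over $Y$ are at least $\tau$ apart. Distinct points of one fiber are at least the injectivity radius of $\cM_2$ apart. So the map $u_0(x_{y,j})=z_j$ has $\Lip(u_0)\le CD/\tau$ and $\sep(u_0)\ge1$, and Theorem \ref{thm:ext} gives the lift. Codes of diameter at most $2d^{1/k}$ were found in Appendix \ref{app:worst}.

For the second claim, move the base point along a shortest path to the point whose fiber is mapped into a line. This does not change the Schreier graph, and it lengthens each loop by at most $2\diam\cM_2$. Restricting $u$ to that fiber gives $b_1(\Gamma_{g_d})\le(\ell+2\diam\cM_2)\,\kappa(u)$. Now use \eqref{eq:lower} with $k=1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:nil}}\label{app:nil}

\begin{proof}
Suppose that $\kappa_k(g)$ is bounded. By Theorem \ref{thm:band} there is a $b$ with $b_k(\Gamma_g)<b$ for all $g$. By Lemma \ref{lem:count}, a ball of radius $t$ in any $\Gamma_g$ has at most $(2bt+1)^k$ vertices. By residual finiteness, each ball in the Cayley graph of $\pi_1(\cM_2)$ injects into a ball of the same radius in the Cayley graph of a finite quotient. The latter graph is the Schreier graph of a regular covering. So $\pi_1(\cM_2)$ has polynomial growth, and it is virtually nilpotent by Gromov's theorem \cite{Gromov}.

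Conversely, a finitely generated virtually nilpotent group has polynomial growth. Balls in $\Gamma_g$ are images of balls in the Cayley graph. So there is a $Q$ such that every ball of radius $t\ge2$ in every $\Gamma_g$ has at most $t^Q$ vertices. Krauthgamer and Lee \cite{KL} proved that a graph with this property has an injection into $\Z^k$, with $k$ depending only on $Q$, that sends adjacent vertices to points at $\ell^\infty$-distance one. We may increase $k$ so that $k>n$. Then $b_k(\Gamma_g)\le\sqrt k$ for all $g$, and Theorem \ref{thm:band} bounds $\kappa_k(g)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:spheres}}\label{app:spheres}

\begin{proof}
Put $n=k-1$. Assume (2), and let $v\colon Y\to S^n$ be $L$-Lipschitz. Extend $(v,0)\colon Y\to\Conf_2^k(1)$ to a map $(u_1,u_2)$ as in (2). Then $(u_1-u_2)/|u_1-u_2|$ is a $C'L$-Lipschitz extension of $v$, where $C'$ depends only on $C$. A space of finite Nagata dimension with this extension property for $S^n$ has Nagata dimension at most $n$ \cite{BDHM}. This proves (1).

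Now assume (1). We follow Lang and Schlichenmaier, with Theorem \ref{thm:ext} supplying the fillings of simplices. Constants may depend on $X$ and $k$. By \cite[Section 5, proof of Theorem 1.5]{LS}, there are $\alpha,\beta>0$, independent of $Y$, and a cover of $X\setminus Y$ by nonempty subsets $D_i$ such that
\begin{itemize}
\item $\diam D_i\le\alpha\dist(D_i,Y)$ for each $i$;
\item every $D\subset X\setminus Y$ with $\diam D\le\beta\dist(D,Y)$ meets at most $n+1$ of the $D_i$.
\end{itemize}
Let $\delta=\dist(\cdot,Y)$ and $\gamma=\beta/(2+\beta)$. The functions $\phi_i(x)=(\gamma\delta(x)-\dist(x,D_i))_+$ are $2$-Lipschitz. At $x\notin Y$ their sum is at least $\gamma\delta(x)$. At most $n+1$ of them are nonzero there, as we see by taking $D=B(x,\gamma\delta(x))$. So $\Phi=(\phi_i/\sum_j\phi_j)_i$ maps $X\setminus Y$ into the $n$-skeleton $\Sigma$ of the simplex spanned by the unit vectors $e_i$ of $\ell^1$, and
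\begin{equation}\label{eq:nerve}
\norm{\Phi(x)-\Phi(x')}_1\le C\dist(x,x')/\delta(x).
\end{equation}
Choose $y_i\in Y$ with $\dist(y_i,D_i)\le2\dist(D_i,Y)$. If $\phi_i(x)>0$, then $\dist(x,y_i)\le C\delta(x)$.

Let $u_0\colon Y\to\Conf_d^k(s)$ be $L$-Lipschitz. Put $H(e_i)=u_0(y_i)$ and extend $H$ over $\Sigma$ one skeleton at a time. For a $j$-simplex $S$ with $1\le j\le n$, identify $S$ with a regular simplex in $\R^j$. Apply Theorem \ref{thm:ext} to the trivial $d$-sheeted covering of $\R^j$ and the closed set $\partial S$, or extend by a constant if $H$ is constant on $\partial S$. For $j\ge2$, a Lipschitz bound on the faces gives one on $\partial S$ with a bounded loss. After $n$ steps, $H$ takes values in $\Conf_d^k(s/C)$ and
\[
\Lip(H|_S)\le CL\diam\{y_i:e_i\in S\}\qquad\text{for every simplex }S.
\]

Let $u=H\circ\Phi$ on $X\setminus Y$ and $u=u_0$ on $Y$. On the smallest simplex $S_x$ that contains $\Phi(x)$, the map $H$ is $CL\delta(x)$-Lipschitz. Comparing with a vertex of $S_x$ gives $\dist(u(x),u(y))\le CL\dist(x,y)$ for all $y\in Y$. By passing through a point $y$ with $\dist(x,y)\le2\delta(x)$, we also get the Lipschitz bound for pairs with $\dist(x,x')\ge\gamma\delta(x)/2$.

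Suppose instead that $\dist(x,x')<\gamma\delta(x)/2$, and choose $i$ with $x\in D_i$. Then $\phi_i(x)>0$ and $\phi_i(x')>0$, so $e_i\in S_x\cap S_{x'}$. Move to $e_i$ all the weight that $\Phi(x)$ puts on vertices outside $S_{x'}$. This produces a point of $S_x\cap S_{x'}$ within $2\norm{\Phi(x)-\Phi(x')}_1$ of $\Phi(x)$. Passing through this point, and using $\delta(x')\le2\delta(x)$ and \eqref{eq:nerve}, we obtain
\[
\dist(u(x),u(x'))\le CL\,\delta(x)\,\norm{\Phi(x)-\Phi(x')}_1\le CL\dist(x,x').
\]
This proves (2).
\end{proof}

\end{document}
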